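\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\sq}{\mathsf{q}}
\DeclareMathOperator{\dist}{dist}

\title[Accuracy and conditioning of Gaussian RBF networks]{Gaussian RBF networks with variable radii: accuracy, conditioning, and the order of the equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The trade-off principle for radial basis functions (RBFs) says that translates of one kernel cannot be both accurate and well conditioned. This work studies what remains of it when every kernel has its own center and radius, as in sparse RBF networks for partial differential equations. We consider isotropic Gaussians with radii in $[h,1]$ on a bounded Lipschitz domain in dimension $d\ge2$, and their normalized Gram matrix in $H^s$. For regression ($s=0$), every family that approximates $H^r$ to order $h^r$, for some $r>0$, has smallest eigenvalue at most $(\log 1/h)^{-1/2+o(1)}$. A similar bound holds for interpolation matrices on separated points. For $s>0$, a family with smallest eigenvalue at least $1/\kappa$ approximates a certain cosine no better than $h^P$, where $P$ and the frequency are polylogarithmic in $\kappa$. Neither bound depends on the number or the placement of the kernels. Conversely, on a cube and for every $s>0$, we construct networks of any prescribed algebraic order whose Gram matrices are uniformly well conditioned. On a cube, therefore, variable radii can combine bounded conditioning with full order at the scale of the smallest radius exactly when $s>0$.
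\end{abstract}

\maketitle

\section{Introduction}

Radial basis function (RBF) methods are accurate and easy to implement, but their linear systems are badly conditioned. For translates of one positive definite kernel this is unavoidable: Schaback's trade-off principle bounds the smallest eigenvalue of the interpolation matrix by the squared worst-case error at a node that is left out \cite{Sch95}. A natural response is to give each kernel its own radius, which has long been observed to help \cite{KC92,FZ07}. The proof of the trade-off principle needs one native space common to all kernels, so it does not say how much can be gained in this way.

The question returns in the sparse RBF networks of Shao, Pieper and Tian \cite{SPT25,SPT26}, which solve partial differential equations (PDEs) with trainable centers and radii. These authors identify the function space of the networks as a Besov space, and they report moderate condition numbers after diagonal scaling. They also find that regression is not easier than solving a second-order equation, and they leave open how the order of the PDE and its boundary conditions affect conditioning \cite[Section 6.1.3]{SPT26}.

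This raises two questions. Does any trade-off survive when all centers and radii are free? Does the answer depend on the order of the equation? \emph{For Gaussians in dimension $d\ge2$, with accuracy measured against the smallest radius, we show that both answers are yes.} For regression, full approximation order forces the smallest eigenvalue to zero. For equations of positive order, stability limits convergence to an algebraic rate, and on a cube every algebraic rate is attained.

\subsection{Related studies}

\subsubsection{Trade-off principles}
Besides \cite{Sch95}, Schaback proved an abstract trade-off between errors and evaluation stability \cite{Sch23}. Platte, Trefethen and Kuijlaars showed that exponential convergence from equispaced samples is unstable for every method \cite{PTK11}. Our bounds concern the kernels themselves and hold even when the data are known everywhere. They do not apply after a general change of basis, such as that of \cite{FLF11}. To our knowledge they are the first such bounds for arbitrary centers and radii.

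\subsubsection{Conditioning of shallow networks}
He, Liang, Zhao and Zhong \cite{HLZZ} show, for ReLU power networks with evenly spaced biases in one dimension, that differentiation slows the polynomial growth of the condition number. Bi and Deng \cite{BD26} prove exponential lower bounds for ridge networks with localized activations. In these results the inner weights follow a prescribed pattern.

\subsubsection{Multiscale bases and positivity}
Multilevel RBF methods \cite{FI96,Wen10} solve one well-conditioned system per level, without controlling the union of the levels. Kyriazis and Petrushev \cite{KP02} construct bases whose elements are combinations of a bounded number of Gaussians. Powell and Spaeth \cite{PS16} show that $L^2$ has no unconditional basis of nonnegative functions. That obstruction concerns one infinite system and does not imply our result on regression: B-splines are nonnegative, have any order, and have well-conditioned mass matrices.

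\subsection{Organization of the manuscript}
Section~\ref{sec:net} describes the networks and their matrices. Section~\ref{sec:lower} states the trade-off principles, Section~\ref{sec:upper} gives the converse, and Section~\ref{sec:end} lists what remains open. The proofs of the theorems are in the two appendices.

\smallskip
\noindent\textit{Summary of Contributions}. All results concern Gaussians with radii in $[h,1]$.
\begin{itemize}
\item For $d\ge2$, approximation of $H^r$ to order $h^r$ in $L^2$ is incompatible with uniformly stable mass matrices (Theorem~\ref{thm:zero}), and likewise with uniformly stable interpolation matrices on separated points (Corollary~\ref{cor:discrete}).
\item For $d\ge2$ and equations of positive order, the worst-case rate of convergence in $h$ is at most polylogarithmic in the stability constant (Theorem~\ref{thm:rate}).
\item On a cube, for equations of positive order, every algebraic rate is attained with bounded condition numbers and $O(h^{-d})$ kernels (Theorem~\ref{thm:basis}).
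\end{itemize}

\section{Network Architecture and Conditioning}\label{sec:net}

\subsection{Problem setup}
Let $D\subset\R^d$ be a bounded Lipschitz domain and let $s\ge0$. We consider linear problems solved by minimizing a loss whose quadratic part is equivalent to $\|\cdot\|^2_{H^s(D)}$.

\smallskip
\noindent\textbf{Example.} Regression has $s=0$. The Ritz energy of $-\Delta u+u=f$ with Neumann conditions has $s=1$, and its analogue for the regional fractional Laplacian has $0<s<1$. On a convex domain, the residual loss of the Dirichlet problem for $-\Delta$ has $s=2$ if the boundary residual is measured in the trace norm of $H^2(D)$.

\subsection{Network design}
Write $g_{y,\sigma}(x)=\exp(-|x-y|^2/2\sigma^2)$. Given inner weights $\omega=\{(y_n,\sigma_n)\}_{n=1}^N\subset\R^d\times(0,1]$, put
\[
g_n=g_{y_n,\sigma_n},\qquad \varphi_n=\sigma_n^{s-d/2}g_n,\qquad \cS(\omega)=\operatorname{span}\{\varphi_n\},\qquad G_s(\omega)=\big(\langle\varphi_j,\varphi_n\rangle_{H^s(D)}\big)_{j,n}.
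\]
These are the features of \cite{SPT26}, with the prefactor that normalizes them in $H^s$. The Hessian of the loss in the outer weights is spectrally equivalent to $G_s(\omega)$.

\begin{remark}\label{rem:scale}
If all centers lie in $\overline D$, the diagonal of $G=G_s(\omega)$ is bounded below by some $c>0$. For a positive diagonal matrix $E$ with largest entry $1$, we have $\lambda_{\max}(EGE)\ge c$ and $\lmin(EGE)\le\lmin(G)$. So every diagonal scaling has condition number at least $c/\lmin(G)$, and no other prefactor avoids the bounds below.
\end{remark}

\section{Trade-off Principles for Variable Radii}\label{sec:lower}

We measure accuracy at the scale of the smallest radius.

\begin{assumption}[Order $r$ at scale $h$]\label{ass:order}
Let $r>s$ and $C_0\ge1$. All radii lie in $[h,1]$, and
\[
\dist_{H^s(D)}(f,\cS(\omega))\le C_0h^{r-s}\|f\|_{H^r(D)}\qquad\text{for all }f\in H^r(D).
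\]
\end{assumption}

For $N\asymp h^{-d}$ this is the optimal rate, attained with radii no smaller than the mean spacing. The results of this section, however, put no restriction on $N$. The theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:zero}
Let $d\ge2$, $s=0$, $r>0$ and $0<\theta<1/2$. There is $h_0=h_0(D,r,C_0,\theta)>0$ such that every $\omega$ satisfying Assumption~\ref{ass:order} with $h\le h_0$ has
\[
\lmin(G_0(\omega))\le(\log 1/h)^{-\theta}.
\]
\end{theorem}

\begin{corollary}\label{cor:discrete}
Let $d\ge2$, $s=0$ and $0<\theta<1/4$, and let Assumption~\ref{ass:order} hold. Let the points $x_i\in D$ have mutual distances at least $h/C_0$, and put $\Phi=(h^{d/2}\varphi_n(x_i))_{i,n}$. If $h$ is small in terms of $D,r,C_0,\theta$, then $\lmin(\Phi^T\Phi)\le(\log1/h)^{-\theta}$.
\end{corollary}

For positive order, each octave of radii adds only a bounded number of digits.

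\begin{theorem}\label{thm:rate}
Let $d\ge2$, $s>0$, $\kappa\ge3$ and $h\le1/3$. Put $P=C(\log\kappa)^{70(d+1)(d+2)}$ with a suitable $C=C(D,s)$. There is a frequency $\xi\le P$, depending only on $D,s,\kappa$, with the following property. If all radii lie in $[h,1]$ and $\lmin(G_s(\omega))\ge1/\kappa$, then
\[
\dist_{H^s(D)}\big(\cos(\xi x_1),\cS(\omega)\big)\ge h^{P}.
\]
For $s=0$ the same holds if $P$ and $\xi$ are computed from $\kappa\log(1/h)$ in place of $\kappa$.
\end{theorem}

\begin{remark}
Spectral accuracy therefore remains expensive. Suppose that the radii are at least $N^{-a}$, and that $\cS(\omega)$ approximates every $\cos(\xi x_1)$ to within $e^{|\xi|}\exp(-N^\epsilon)$. Then $P(1+a\log N)\ge N^\epsilon$. Hence $\lmin\le\exp(-N^{\epsilon'})$ for large $N$, with $\epsilon'=\epsilon'(d,\epsilon)>0$.
\end{remark}

The main tool is a functional that reads off one outer weight from a small cap of high frequencies. Such a cap sees only the kernels of one scale whose centers lie in a thin tube. For $d\ge2$ the tube can be aimed so that it meets only one cluster. The other members of the cluster are then removed exactly by operators built from $\partial_{\xi_1}+i\partial_{\xi_2}$. This is an annihilating filter in the sense of Prony. Separating Gaussians by deconvolution is familiar from the learning of mixtures \cite{KMV10}; here the loss must not depend on their total number. Theorem~\ref{thm:zero} needs a second fact, special to $s=0$: the radii of a stable and accurate family occupy only boundedly many octaves.

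\section{Well-Conditioned Networks for Positive Order}\label{sec:upper}

The next theorem shows that Theorem~\ref{thm:zero} fails for every $s>0$, and that the exponent in Theorem~\ref{thm:rate} must grow with $\kappa$. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:basis}
Let $D=(0,1)^d$ and $0<s<r$. There are constants $A,C>1$ and nested families $\omega_0\subset\omega_1\subset\cdots$ such that $\omega_J$ satisfies Assumption~\ref{ass:order} with $C_0=C$ and some $h_J\asymp A^{-J}$, has at most $Ch_J^{-d}$ elements, and has the spectrum of $G_s(\omega_J)$ in $[1/C,C]$.
\end{theorem}

For the problems of Section~\ref{sec:net} with $s>0$ on the cube, the minimizer over $\cS(\omega_J)$ therefore has error $O(N^{-(r-s)/d})$ in $H^s$ when the solution lies in $H^r$. Gradient descent on the outer weights, with a suitable fixed step, converges to it at a linear rate independent of $N$. Theorems~\ref{thm:zero} and~\ref{thm:basis} together give the following dichotomy.

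\begin{corollary}
Let $D=(0,1)^d$, $d\ge2$ and $0\le s<r$. A sequence of families that satisfies Assumption~\ref{ass:order} with $h\to0$ and fixed $C_0$, and whose matrices $G_s$ have spectra in a fixed compact subset of $(0,\infty)$, exists if and only if $s>0$.
\end{corollary}

The construction is hierarchical, in the spirit of \cite{Yse86}. Each level must approximate a complement of the previous levels without approximating those levels themselves. We achieve this with a fine lattice of kernels that has small holes. The holes are filled by Gaussians that all satisfy one linear constraint per unit cube. Chains of further Gaussians merge these constraints until exactly one is left for each earlier kernel.

\section{Concluding Remarks}\label{sec:end}

Free radii weaken the trade-off principle but do not remove it, and what remains depends on whether the order of the problem is zero or positive. This is consistent with the comparison of regression and second-order equations in \cite{SPT26}.

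Several questions remain open. We do not claim that the exponents are sharp. The trade-off bounds need $d\ge2$ and are stated in terms of the smallest radius; we have not proved versions in terms of $N$ alone. Other kernels are not treated, nor is the $L^2$ boundary penalty used in practice. Finally, the constants in Theorem~\ref{thm:basis} are very large. It is an existence result, and we do not claim that training finds such networks.

\appendix

\section{Proofs of Theorems~\ref{thm:zero} and~\ref{thm:rate}}\label{app:lower}

The proofs rest on four lemmas. Throughout, $d\ge2$, $\kappa\ge3$ and $\hat v(\xi)=\int v(x)e^{-ix\cdot\xi}dx$. With a sufficiently large $C_1=C_1(D,s)$, put
\[
m=C_1(\log\kappa)^{d+1},\qquad R=m^5,\qquad Y=R^{2d+4},\qquad K=Y^2-d,\qquad S=K^3.
\]
In the lemmas, the constants $C,c$ are independent of $C_1$, $\kappa$ and $\omega$. A \emph{cell} is a set $\{(y,\sigma):|y-y_0|\le\sigma_0,\ \sigma_0/2\le\sigma\le2\sigma_0\}$. We call a finite family \emph{separated} if each cell contains at most $m$ of its members and
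\[
|y_j-y_n|+|\sigma_j-\sigma_n|\ge\sigma_n/(m\kappa)\qquad(j\ne n).
\]
This property passes to subfamilies and is invariant under similarities of $\R^d$.

\begin{lemma}\label{lem:sep}
If $\lmin(G_s(\omega))\ge1/\kappa$, then $\omega$ is separated and all centers are within distance $m$ of $D$.
\end{lemma}

\begin{proof}
Rescale a nonempty cell to $y_0=0$, $\sigma_0=1$. Its features then have a Gram matrix in $H^s(\R^d)$ with smallest eigenvalue at least $c/\kappa$. The map $(y,\sigma)\mapsto\sigma^{s-d/2}g_{y,\sigma}\in H^s(\R^d)$ is real analytic. On the cell it is therefore within $Ce^{-cl}$ of a polynomial map of degree $l$, whose values span at most $(l+1)^{d+1}$ dimensions. Any $(l+1)^{d+1}+1$ features thus have a combination with a unit coefficient vector and norm at most $Cl^{d+1}e^{-cl}$. This is impossible for $l=\lceil C\log\kappa\rceil$, which bounds the number of members. The same map is Lipschitz, which gives the lower bound on distances. The last claim follows from $\|\varphi_n\|_{H^s(D)}\le C\exp(-c\dist(y_n,D)^2/\sigma_n^2)$.
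\end{proof}

Fix $\chi\ge0$, supported in $[-1,1]^d$, with $\int\chi=1$ and $|\partial^\alpha\chi|\le C^{|\alpha|+1}\alpha!^2$. Cauchy's estimates and integration by parts give $c_0>0$ such that, for entire $H$,
\begin{equation}\label{eq:gevrey}
|\widehat{\chi H}(z)|\le Ce^{-4c_0|z|^{1/2}}\sup\{|H(\eta)|:\eta\in\mathbb C^d,\ |\eta_i|\le2\},\qquad z\in\R^d.
\end{equation}

\begin{lemma}\label{lem:extract}
Let $\omega$ be separated, with $y_n=0$ and $\sigma_n=1$. There is a functional $q(v)=\int kv$ with $|k(x)|\le e^{K-3c_0|x|^{1/2}}$, which annihilates $e^{i\xi\cdot x}$ for $|\xi|\le Y/2$ and satisfies
\[
q(g_n)=1,\qquad\sum_{j\ne n}\sigma_j^Ke^{c_0|y_j|^{1/2}}|q(g_j)|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put $t_j=\sigma_j^2$. Among the indices $j\neq n$ with $t_j\in[1/2,2]$, let $I$ contain those with $|y_j|\le1$, and let $I'$ contain those with $1<|y_j|\le R$. Then $\#I\le m$ and $\#I'\le CmR^d$. Write $y=(y_1,y')$. Under a random rotation, each of the events $|y_1|<\epsilon|y|$ and $|y'|<\epsilon|y|$ has probability at most $C\epsilon$, because $d\ge2$. We may therefore choose coordinates in which
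\begin{equation}\label{eq:dir}
|y_{j,1}|\ge c|y_j|/m\quad(j\in I),\qquad|y_j'|\ge c/(mR^d)\quad(j\in I').
\end{equation}

Let $\zeta(\xi)=\xi_1+i\xi_2$, $\partial=\partial_{\xi_1}+i\partial_{\xi_2}$ and $\ell_j(\xi)=i\zeta(y_j)+t_j\zeta(\xi)$. Since $\hat g_j=(2\pi)^{d/2}\sigma_j^de^{-iy_j\cdot\xi-t_j|\xi|^2/2}$, we have $\partial\hat g_j=-\ell_j\hat g_j$. Moreover $\partial\ell_j=0$. Hence $\mathcal P=\prod_{l\in I}(\partial+\ell_l)$ satisfies
\[
\mathcal P\hat g_j=P_j\hat g_j,\qquad P_j=\prod_{l\in I}(\ell_l-\ell_j).
\]
With $\xi=\xi(\eta)=(Y+\eta_1,\sqrt Y\eta')$, define
\[
\mathcal L(v)=(2\pi)^{-d/2}\int\chi(\eta)\,\overline{P_n(\xi)}\,e^{|\xi|^2/2}\,(\mathcal P\hat v)(\xi)\,d\eta,\qquad q=\mathcal L/\mathcal L(g_n).
\]
Then $\mathcal L(g_j)=0$ for $j\in I$, and $\mathcal L(g_n)=\int\chi|P_n|^2$. For $l\in I$, the imaginary part of $\ell_l-\ell_n$ is $y_{l,1}+(t_l-1)\sqrt Y\eta_2$. By separation and \eqref{eq:dir}, one of its two coefficients has modulus at least $c/(m^2\kappa)$. Since $\int\chi\log|a+b\eta_2|\ge\log\max(|a|,|b|)-C$, Jensen's inequality gives $\mathcal L(g_n)\ge(c/(m^2\kappa))^{2m}$.

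For any $j$ we have $|\mathcal L(g_j)|=\sigma_j^d|\widehat{\chi H_j}(z_j)|$, where $z_j=(y_{j,1},\sqrt Yy_j')$ and $H_j$ is the entire extension in $\eta$ of $\overline{P_n}P_je^{-(t_j-1)\xi\cdot\xi/2}$. On the polydisc in \eqref{eq:gevrey}, $|\xi\cdot\xi-Y^2|\le CY$ and the polynomial factor is at most $(CY)^{2m}(1+t_j)^m(1+|y_j|)^m$. Put $\phi(t)=t-1-\log t\ge0$. Then
\[
\sigma_j^{K+d}e^{-(t_j-1)Y^2/2}=e^{-Y^2\phi(t_j)/2},\qquad CY|t-1|\le\tfrac14Y^2\phi(t)+C',\qquad1+t\le Ce^{\phi(t)}.
\]
Also $(1+|y_j|)^m\le(Cm)^{2m}e^{c_0|z_j|^{1/2}}$. So \eqref{eq:gevrey} gives
\[
\sigma_j^K|q(g_j)|\le(\kappa Y)^{Cm}\exp\big(-Y^2\phi(t_j)/8-3c_0|z_j|^{1/2}\big),\qquad(\kappa Y)^{Cm}\le e^{Cm^2}.
\]
If $j\notin I\cup\{n\}$, then either $\phi(t_j)\ge c$ or, by \eqref{eq:dir}, $|z_j|\ge R$. Counting by cells gives $\sum_j\exp(-Y^2\phi(t_j)/16-c_0|y_j|^{1/2})\le Cm$. The sum in the lemma is thus at most $\exp(Cm^2-cm^{5/2})\le1/2$.

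The kernel is $k(x)=q(\delta_x)$. The same computation with $t=0$ and $y=x$ bounds it by $\exp(Cm^2+Y^2/2+CY-3c_0|x|^{1/2})$. Finally, $\mathcal L(v)$ depends only on $\hat v$ in $\{\xi_1\ge Y-1\}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\omega$ be separated, with radii at least $\rho$, where $\rho\le1/2$. Let $u=\sum\alpha_jg_j$ satisfy $\cM:=1+\sum\sigma_j^d|\alpha_j|\le e^{\sqrt K}$. Suppose that either $f=\cos(SYx_1/2+a)$ with $a\in\R$, or $f=1$ and all radii are at most $1/(8S)$. Then $\epsilon:=\|f-u\|_{L^1(B)}\ge\rho^{2K}$, where $B$ is the unit ball.
\end{lemma}

\begin{proof}
Put $d_j=\max(1-|y_j|,S\sigma_j)$. Let $n$ maximize $|\alpha_j|\sigma_j^{-K}d_j^{K+d}$, with maximum $\mu$. We claim that
\begin{equation}\label{eq:mu}
\mu\le S^{K+d}\cM+2e^K\rho^{-K-d}\epsilon .
\end{equation}
This is clear if $d_n=S\sigma_n$. Otherwise $d_n=1-|y_n|=\vartheta\sigma_n$ with $\vartheta>S$. Transport the functional of Lemma~\ref{lem:extract} to $(y_n,\sigma_n)$. It annihilates $f$, because $\sigma_n<1/S$. Splitting the integral into $B$ and its complement gives
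\[
|q(u)|=|q(u-f)|\le e^K\sigma_n^{-d}\big(\epsilon+Ce^{-2c_0\sqrt\vartheta}\cM\big).
\]
Let $\tau_j=|y_j-y_n|/\sigma_n$. By the bound on $k$, the terms with $\tau_j>\vartheta/2$ and $\sigma_j\le\sigma_n$ contribute at most $Ce^K\sigma_n^{-d}e^{-2c_0\sqrt\vartheta}\cM$ to $q(u)$. For all other $j$ we have $d_n/d_j\le1+2\tau_j/S$. Indeed, use $d_j\ge d_n-\tau_j\sigma_n$ if $\tau_j\le\vartheta/2$, and $d_j\ge S\sigma_n$ otherwise. By maximality and $\log(1+x)\le\sqrt x$, these $j$ satisfy
\[
|\alpha_j|\le|\alpha_n|(\sigma_j/\sigma_n)^Ke^{c_0\sqrt{\tau_j}}.
\]
So those with $j\ne n$ contribute at most $|\alpha_n|/2$. Therefore
\[
\mu=|\alpha_n|\sigma_n^d\vartheta^{K+d}\le2e^K\vartheta^{K+d}\big(\epsilon+Ce^{-2c_0\sqrt\vartheta}\cM\big),
\]
and \eqref{eq:mu} follows from $K^3\le\vartheta\le1/\rho$.

Now test against $\psi f$, where $\psi=\chi(4\sqrt d\,\cdot)$ is supported in $B/4$. We have $\int\psi f^2\ge c$. A kernel with $\sigma_j>1/(8S)$ occurs only when $f$ is the cosine, and Plancherel's theorem and \eqref{eq:gevrey} give $|\int\psi fg_j|\le C\sigma_j^de^{-cK}$. The same bound holds by Gaussian decay if $\sigma_j\le1/(8S)$ and $|y_j|>1/2$. The remaining kernels have $d_j\ge1/2$, so $|\alpha_j|\le2^{K+d}\sigma_j^K\mu$. Counting by cells, they contribute at most $Cm(4S)^{-K}\mu$. Altogether,
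\[
c\le C\big(e^{-cK}+m4^{-K}S^d\big)\cM+Cm\rho^{-K-d}\epsilon .
\]
The first term on the right is at most $c/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:range}
Let $s=0$, let Assumption~\ref{ass:order} hold, and let $\lmin(G_0(\omega))\ge1/\kappa$. Then all radii are at most $he^W$, where $W=Cm\kappa^2$ and $C=C(D,r,C_0)\ge1$.
\end{lemma}

\begin{proof}
Fix $n$. Let $q\in\cS(\omega)\subset L^2(D)$ be the dual function, $\int_Dq\varphi_j=\delta_{jn}$, extended by zero outside $D$. Then $\|q\|_{L^2}^2\le\kappa$. Let $\Xi=c(C_0\kappa)^{-1/r}/h$. We may assume $\sigma_n\Xi>1$.

For $1/\sigma_n\le|\xi|\le\Xi$, the function $e^{i\xi\cdot x}\varphi_n$ has $H^r$ norm at most $C|\xi|^r$. Its projection $\sum c_j\varphi_j$ in $L^2(D)$ thus has error at most $1/(2\sqrt\kappa)$, and $\sum|c_j|^2\le C\kappa$. Integrating against $qe^{-i\xi\cdot x}$ gives $|\sum c_j\widehat{q\varphi_j}(\xi)|\ge1/2$. By the Cauchy--Schwarz inequality,
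\begin{equation}\label{eq:oct}
\frac c\kappa\log(\sigma_n\Xi)\le\int_{|\xi|\ge1/\sigma_n}\sum_j|\widehat{q\varphi_j}(\xi)|^2\frac{d\xi}{|\xi|^d}.
\end{equation}
The term $j=n$ is at most $C\sigma_n^d\|q\varphi_n\|^2_{L^2}\le C\kappa$. For $j\ne n$ we have $\widehat{q\varphi_j}(0)=0$. Hence $\widehat{q\varphi_j}(\xi)=(\sigma_j/2\pi)^{d/2}\Psi(y_j,\sigma_j,\xi)$, where
\[
\Psi(y,\sigma,\xi)=\int\hat q(\eta)\,H(\sigma\xi,\sigma\eta)\,e^{iy\cdot(\eta-\xi)}d\eta,\qquad H(a,b)=e^{-|a-b|^2/2}-e^{-(|a|^2+|b|^2)/2}.
\]
By Lemma~\ref{lem:sep} and the Sobolev embedding on cells,
\[
\sum_j\sigma_j^d|\Psi(y_j,\sigma_j,\xi)|^2\le Cm\sum_{|\beta|+l\le d+1}\iint\big|\sigma^{|\beta|}\partial_y^\beta(\sigma\partial_\sigma)^l\Psi\big|^2\,dy\,\frac{d\sigma}\sigma .
\]
These derivatives replace $H$ by $\tilde H=(i(b-a))^\beta(a\cdot\nabla_a+b\cdot\nabla_b)^lH$. This function vanishes when $a=0$ or $b=0$, and $|\tilde H|\le C\min(1,|a|)\min(1,|b|)e^{-|a-b|^2/8}$. So
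\[
\int|\tilde H(a,\sigma\eta)|^2\frac{da}{|a|^d}\le C\min(|\sigma\eta|^2,|\sigma\eta|^{-d}),
\]
and the integral of the right side against $d\sigma/\sigma$ is a constant. By Plancherel's theorem in $y$, the right side of \eqref{eq:oct} is at most $Cm\kappa$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Suppose that $\lmin\ge1/\kappa$ with $\kappa=(\log1/h)^\theta$. All radii then lie in $[h,he^W]$, and $KW=o(\log1/h)$ because $2\theta<1$. Let $u=\sum\alpha_jg_j$ be the projection of the constant $1$. Then $\|1-u\|_{L^2(D)}\le Ch^r$ and $\sum\sigma_j^d\alpha_j^2\le C\kappa$.

Put $\ell=he^{2W}$, which tends to zero. The domain contains at least $c\ell^{-d}$ disjoint balls of radius $2\ell$. By Chebyshev's inequality one of them, $2B'$, satisfies
\[
\int_{B'}|1-u|^2\le Ch^{2r}\ell^d,\qquad\sum_{y_j\in2B'}\sigma_j^d\alpha_j^2\le C\kappa\ell^d .
\]
By Lemma~\ref{lem:sep}, $N\le Cm^{d+1}h^{-d}$. So the kernels centered outside $2B'$ contribute at most $h^{-2d}\exp(-e^{2W}/2)\le h^r$ on $B'$. Discard them and rescale $B'$ to the unit ball. The radii now lie in $[e^{-2W},e^{-W}]$, and $e^{-W}\le1/(8S)$. Counting by cells gives $\sum\sigma_j^d\le CmW$, so $\cM\le C(\kappa mW)^{1/2}\le e^{\sqrt K}$. Lemma~\ref{lem:local} now gives $Ch^r\ge e^{-4KW}$, which is false for small $h$.
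\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Suppose that $\lmin(\Phi^T\Phi)\ge1/\kappa$ with $\kappa=(\log1/h)^\theta$. Extension and the Sobolev embedding give
\[
h^d\sum_i|v(x_i)|^2\le C\big(\|v\|_{L^2(D)}^2+h^{2d}\|v\|_{H^d(D)}^2\big).
\]
Since the radii are at least $h$, the proof of Lemma~\ref{lem:sep}, with $H^d$ in place of $H^s$, shows that each cell has at most $m$ members. Let $u=\sum a_j\varphi_j$ with $\sum a_j^2=1$. The Schur test on each octave of radii and a geometric sum give $h^{2d}\|u\|_{H^{2d}}\le C\sqrt m$. With $\|u\|_{H^d}^2\le C\|u\|_{L^2}\|u\|_{H^{2d}}$ we obtain $1/\kappa\le C\|u\|_{L^2(D)}^2+C\sqrt m\|u\|_{L^2(D)}$. So $\lmin(G_0)\ge c/(m\kappa^2)$, contrary to Theorem~\ref{thm:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix a ball in $D$ of radius $\ell\le1$, and put $\xi=SY/(2\ell)$. Let $u=\sum\alpha_jg_j$ be the projection of $\cos(\xi x_1)$ in $H^s(D)$. Then $\sum\sigma_j^{d-2s}\alpha_j^2\le C\kappa\xi^{2s}$. For $s>0$, Lemma~\ref{lem:sep} gives $\sum\sigma_j^{d+2s}\le Cm^{d+1}$. After rescaling the ball to unit size, the Cauchy--Schwarz inequality gives $\cM\le e^{\sqrt K}$. By Lemma~\ref{lem:local}, the error is at least $ch^{2K}\ge h^{3K}$. Both $3K$ and $\xi$ are at most $Cm^{70(d+2)}$. For $s=0$ the sum $\sum\sigma_j^d$ has an extra factor $\log(1/h)$, which is absorbed by replacing $\kappa$ with $\kappa\log(1/h)$.
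\end{proof}

\section{Proof of Theorem~\ref{thm:basis}}\label{app:upper}

The notation here is independent of Appendix~\ref{app:lower}. Fix an integer $\bar r\ge\max(r+1,d)$. We choose large integers $\nu$, $k$ and $T$ in this order, with $T$ even, and put $A=T^\nu$. We work on cubes $Q_L=(0,L)^d$ with integer $L$. We write $\|\cdot\|_l$ for the $H^l$ norm on the cube and $|\cdot|$ for Euclidean norms. Three conventions apply.
\begin{itemize}
\item The letter $b$ denotes varying exponents that depend only on $d$ and $\bar r$.
\item Constants $C$ are independent of $T$ and $L$.
\item The letter $\varrho$ denotes factors $O(T^{-n})$, uniform in $L$, where $n$ may be taken as large as needed after $\nu$ and $k$ are fixed.
\end{itemize}

Call $v$ \emph{$a$-regular of size $M$} if $\|v\|_l\le C_lT^{al}M$ for all $l$. The inequality $\|v\|_l\le C(t^l\|v\|_0+t^{l-l'}\|v\|_{l'})$, with $t=T^{a+1}$ and large $l'$, then gives
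\begin{equation}\label{eq:GN}
\|v\|_l\le CT^{(a+1)l}\|v\|_0+\varrho M .
\end{equation}
In particular, if $M\le T^C\|v\|_0$, then $v$ is $(a+1)$-regular of size $\|v\|_0$. We write $v_X$ for the vector of values on a set $X$. If $X$ has at most $T^b$ points per unit cube, then $|v_X|\le T^b\|v\|_d$. We also use Fekete points: an $n$-dimensional space of functions on a finite set has a basis bounded by $1$ that is dual to $n$ point evaluations, as one sees by maximizing a determinant.

\subsection{Gaussians with one constraint}
Let $p_0=0$, $p_i=e_i$ for $1\le i\le d$, and $p_{d+1}=-e_1$. Put $q(f)=\sum_{i\ge1}f(p_i)-d\,f(0)$, so that $q(1)=1$.

\begin{lemma}\label{lem:jets}
There are Gaussians $\gamma_0,\gamma_1,\dots$ whose $k$-jets at $\{p_0,\dots,p_{d+1}\}$ form a basis of all such jets, with $q(\gamma_0)\ne0$ and $q(\gamma_i)=0$ for $i\ge1$.
\end{lemma}

\begin{proof}
It suffices to show that a functional $\mu(f)=\sum_i(P_i(\partial)f)(p_i)$ that annihilates every Gaussian in $\ker q$ is a multiple of $q$. Let $g=e^{a\cdot x-\beta|x|^2}$ and $z_i=g(p_i)$. The numbers $\log z_1,\dots,\log z_{d+1}$ are linear coordinates for $(a,\beta)$, and $\mu(g)=R_0+\sum_{i\ge1}R_iz_i$ with polynomials $R_i$ in $\log z$. Near the point where all $z_i=d/(d+1)$ we have $\beta>0$. So on the hyperplane $\sum_{i\ge1}z_i=d$, near this point,
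\[
\sum_{i\ge1}(R_i+R_0/d)(\log z)\,z_i=0 .
\]
Continue this identity analytically in the complexified hyperplane. A loop around $\{z_i=0\}$ adds $2\pi\sqrt{-1}$ to $\log z_i$ alone. The identity therefore persists when $\log z$ is shifted by $2\pi\sqrt{-1}\,\Z^{d+1}$, and hence for an arbitrary argument of the polynomials. The vectors $z$ span $\R^{d+1}$, so $R_i=-R_0/d=:R$ for all $i\ge1$.

The operator $\partial_\beta+\Delta_a$ annihilates $g$ and its $x$-derivatives, hence each $R\,g(p_i)$. This means $\partial_\beta R+\Delta_aR+2p_i\cdot\nabla_aR=0$ for all $i\ge0$, so $R$ is constant. Setting $\beta=0$ gives $P_i=R_i$, that is, $\mu=Rq$.
\end{proof}

The \emph{sites} $m$ are the centers of the unit cubes of $Q_L$, and the \emph{marked points} are the points $m+p_i/T$. Put $\gamma_{i,m}=\gamma_i(T(\cdot-m))$, $q_m(f)=q(f(m+\cdot/T))$ and $\sq f=(q_m(f))_m$. Then $|\sq f|\le C\|f\|_d$.

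\subsection{A lattice of kernels}
Let $\Lambda=T^{-5}\Z^d$ and $v_z=g_{z,T^{-4}}$ for $z\in\Lambda$. We first recall cardinal interpolation (cf.\ \cite{RS99}). In one dimension and in lattice units, the cardinal function has Fourier transform $e^{-T^2\theta^2/2}/\Theta(\theta)$, where $\Theta(\theta)=\sum_ne^{-T^2(\theta+2\pi n)^2/2}$. This transform is at least $1/3$ on $[-\pi,\pi]$. For $|\operatorname{Im}\theta|\le1/(10T^2)$, the three largest terms of $\Theta$ have arguments at most $3\pi/10$ in modulus. Hence $4|\Theta(\theta)|\ge\Theta(\operatorname{Re}\theta)\ge e^{-\pi^2T^2/2}$. Shifting contours and taking tensor products, every $v=\sum c_zv_z$ with $c\in\ell^2$ satisfies
\begin{equation}\label{eq:card}
\begin{gathered}
v=\sum_zv(z)\Phi(\cdot-z),\qquad c=a*v_\Lambda,\qquad|v_\Lambda|\le T^b\|v\|_{L^2(\R^d)},\\
|a_z|\le e^{5dT^2-T^3|z|/10},\qquad|\partial^\alpha\Phi(x)|\le C_\alpha T^{5|\alpha|}e^{-T^3|x|/10},
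\end{gathered}
\end{equation}
where $\Phi=\sum a_zv_z$ is the cardinal function.

We also use the quasi-interpolant (cf.\ \cite{MS07})
\[
\mathcal Qf=(2\pi T^2)^{-d/2}\sum_z\big(p(T^{-8}\Delta)f\big)(z)\,v_z,
\]
where $p$ is a Taylor polynomial of $e^{-t/2}$ of high degree. If $f$ is $2$-regular of size $M$ on $\R^d$, then
\begin{equation}\label{eq:quasi}
\|f-\mathcal Qf\|_{H^{\bar r}(\R^d)}\le\varrho M .
\end{equation}
Indeed, the frequencies of $f$ above $T^3$ have size $\varrho M$ in any fixed Sobolev norm. For the others, Poisson summation gives the multiplier $1+O(T^{-2\deg p})$ and aliases of size $O(e^{-T^2})$. Any given power of $T$ in \eqref{eq:quasi} requires only finitely many derivatives of $f$.

The \emph{holes} are the set $H$ of points of $\Lambda$ within $T^{-2}$ of a marked point. Let $Y_0=\Lambda\cap[\frac18,L-\frac18]^d$.

\begin{lemma}\label{lem:lattice}
There is a set of at most $T^bL^d$ kernels $v_z$, including all with $z\in[\frac1{16},L-\frac1{16}]^d$, whose span $V$ has the following properties.
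\begin{enumerate}
\item Each $v\in V$ is $6$-regular of size $\|v\|_0$, and $\|v\|_{L^2(\R^d)}\le T^C\|v\|_0$.
\item There is a set $Y$ with $Y_0\subset Y\subset T^{-7}\Z^d\cap\overline Q_L$ and $\#Y=\dim V$, such that $\|v\|_0\le T^b|v_Y|$ on $V$.
\item Let $V^\circ\subset V$ be spanned by the kernels with $z\notin H$. If $f$ is $2$-regular of size $M$ on $\R^d$ and vanishes near $H$, then $\dist_{H^{\bar r}}(f,V^\circ)\le T^{b-k}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $V$ and $Y$ for $d=1$ and take tensor products. Let $Z_0=\Lambda\cap[T^{-2},L-T^{-2}]$ and $Z_1=\Lambda\cap[-T^{-2},L+T^{-2}]$. Choose $Z_0\subset Z\subset Z_1$ to maximize $T^{k\#Z}$ times the volume spanned by $(v_z)_{z\in Z}$ in $L^2(0,L)$, and let $V$ be the span. By maximality, each $v_z$ with $z\in Z_1$ is within $T^{-k}$ of $V$. Likewise, each $v\in V$ has $|c_z|\le T^k\|v\|_0$ for $z\in Z\setminus Z_0$. By \eqref{eq:card}, a sum over $Z_0$ has only a fraction $e^{CT^2-T^4/2}$ of its norm outside $(0,L)$. So $\|v\|_{L^2(\R)}\le T^{k+b}\|v\|_0$, and (1) follows from \eqref{eq:card} and \eqref{eq:GN}.

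Truncate the expansion of $\Phi$ at distance $1/16$. Its translates show that the restriction $V\to\R^{Y_0}$ has a right inverse of norm at most $T^b$. The kernel of the restriction has dimension at most $T^b$. By \eqref{eq:card}, its elements have relative size $\varrho$ in $H^1(\frac14,L-\frac14)$. By (1), the values on the grid $T^{-7}\Z\cap[0,L]$ control $\|\cdot\|_0$ on $V$. A Fekete basis of the kernel on this grid therefore has norms at most $T^b$. Adding its points to $Y_0$ gives (2).

Let $\mathcal I$ be interpolation from $V$ at $Y$. By \eqref{eq:GN}, $\|v_z-\mathcal Iv_z\|_{\bar r}\le T^{b-k}$ for the at most $T^b$ points of $Z_1\setminus Z$. The kernels outside $Z_1$ contribute $\varrho$ in total. Taking tensor products, $\|w-\mathcal Iw\|_{\bar r}\le T^{b-k}|c|$ for every $w=\sum c_zv_z$ in dimension $d$. Apply this to $w=\mathcal Qf$, whose coefficients vanish on $H$. Since $w-\mathcal Iw$ vanishes on $Y_0$, \eqref{eq:card} shows that the coefficients of $\mathcal Iw$ on $H$ have norm $\varrho M$. Deleting them and using \eqref{eq:quasi} proves (3).
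\end{proof}

\subsection{Filling the holes}
Put $U_L=V^\circ+\operatorname{span}\{\gamma_{i,m}\}$. Let $U_L^\circ$ be the subspace obtained by omitting the generators $\gamma_{0,m}$. We call generators \emph{stable} if the norm of the coefficients is equivalent to $\|\cdot\|_0$, with constants that may depend on $T$ but not on $L$.

\begin{lemma}\label{lem:U}
The generators of $U_L$ are stable, and the following hold.
\begin{enumerate}
\item Each $u\in U_L$ is $7$-regular of size $\|u\|_0$.
\item $|\sq u|\le\varrho\|u\|_0$ on $U_L^\circ$, and $\dist_{H^{\bar r}}(u,U_L^\circ)\le T^b|\sq u|+\varrho\|u\|_0$ on $U_L$.
\item $\dist_{H^{\bar r}}(f,U_L)\le T^{b-k}\|f\|_R$, for some $R\ge4\bar r$ independent of $T$ and $L$.
\item There is $X\subset Y$ with $\#X=\dim U_L$ and $\|u\|_0\le T^b|u_X|$ on $U_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=v+B$ with $v\in V^\circ$ and $B=\sum\beta_{i,m}\gamma_{i,m}$. On the balls of radius $T^{-2}/2$ around the marked points, $v$ has size $e^{CT^2-T^4/8}\|v\|_0$. By Lemma~\ref{lem:jets} and Taylor's theorem, $B$ has $L^2$ norm at least $T^{-k-b}|\beta|$ on these balls. Hence $\|v\|_0+|\beta|\le T^{k+b}\|u\|_0$. This gives stability, by \eqref{eq:card}, and (1), by \eqref{eq:GN}. Moreover $\sq u$ differs from $(q(\gamma_0)\beta_{0,m})_m$ by $\varrho\|u\|_0$, which gives (2).

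For (3), extend $f$ to $\R^d$. Choose $\beta$ so that $\sum_i\beta_{i,m}\gamma_{i,m}$ has the $k$-jets of $f$ at the marked points of each site $m$. Then $|\beta|\le C\|f\|_R$. Let $\psi$ be a cutoff at scale $T^{-2}$ that equals $1$ within $2T^{-2}$ of the marked points. Taylor's theorem gives $\|\psi(f-B)\|_{\bar r}\le T^{2\bar r-k}\|f\|_R$. Lemma~\ref{lem:lattice}(3), which needs only finitely many derivatives, applies to $(1-\psi)(f-B)$.

For (4), cut off $\gamma_{i,m}$ smoothly to the box $|x-m|_\infty\le1/4$ and apply $\mathcal Q$. This replaces $u$ by some $u^*\in V$ with $\|u-u^*\|_d\le\varrho\|u\|_0$. It suffices to treat the space $U^*$ of all $u^*$. This subspace of $V$ is defined by linear constraints, each involving only the coefficients in the holes $H_m$ of one site.

By \eqref{eq:card}, a constraint $\sum_{z\in H_m}\lambda_zc_z=0$ reads $\sum_{y\in\Lambda}\mu_yv(y)=0$, with $\mu=a*\lambda$. Conversely $\lambda=(v_0)_\Lambda*\mu$, so $\max|\lambda_z|\le T^b\max|\mu_y|$. By the bound on $a$, outside the box of $m$ we have $|\mu_y|\le e^{-cT^3|y-m|}\max|\mu|$. Choose a Fekete basis of these $\mu$ on the lattice points of each box. Let $X$ be $Y$ without the chosen points. The constraints now say that the values at the chosen points equal an operator of norm at most $T^b$ applied to $v_X$, plus an operator of norm $\varrho$ applied to $v_Y$. For given $v_X$ they have a unique solution, and $|v_Y|\le T^b|v_X|$. Lemma~\ref{lem:lattice}(2) completes the proof.
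\end{proof}

\subsection{A complement of the previous level}
We now work on $Q_{AL}$. Let $\tilde U=\{u(\cdot/A):u\in U_L\}$. For $\nu\ge7$, each $\tilde u\in\tilde U$ is $0$-regular of size $\|\tilde u\|_0$.

\begin{lemma}\label{lem:W}
Let $\nu$ be large in terms of $d$ and $\bar r$. There is a stable set of at most $T^b(AL)^d$ Gaussians, with radii in $[T^{-4},1]$, whose span $W$ has the following properties. Here $\Gamma=T^b$ and $\delta=A^{2d}T^{b-k}$.
\begin{enumerate}
\item Each $w\in W$ is $8$-regular of size $\|w\|_0$.
\item $\|\tilde u\|_0+\|w\|_0\le\Gamma\|\tilde u+w\|_0$ for $\tilde u\in\tilde U$ and $w\in W$.
\item Each $f$ in one of the spaces $\tilde U+W$ and $U_{AL}$ is within $\delta\|f\|_0$ of the other, in $H^{\bar r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Blocks.} Let $n=A/T^{b_1}$, where $8\le b_1<\nu$ is fixed below. For $x\in X$ choose a cubical block of $M=n^d$ sites within distance $Cn$ of $Ax$. Different blocks are at least $T$ apart. Order each block as a path $m_1,\dots,m_M$ of adjacent sites. Let the weights $\theta_i$ be $4/M$ and $-2/M$ alternately, so that they sum to $1$. Put $\lambda_x(f)=\sum_i\theta_iq_{m_i}(f)$, and write $\lambda=(\lambda_x)_x=\mathsf t\,\sq$. The matrix $\mathsf t$ has norm at most $4M^{-1/2}$.

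By Lemma~\ref{lem:U}(1), $|\lambda(u(\cdot/A))-u_X|\le T^{b-b_1}\|u\|_0$ for $u\in U_L$. Fix $b_1$ so large that Lemma~\ref{lem:U}(4) makes $\lambda$ bijective on $\tilde U$, with $\|\tilde u\|_0\le T^bA^{d/2}|\lambda\tilde u|$. The projection $\Pi$ onto $\tilde U$ with $\lambda\Pi=\lambda$ then satisfies
\begin{equation}\label{eq:Pi}
\|\Pi f\|_0\le T^bA^{d/2}M^{-1/2}|\sq f|\le T^b\|f\|_d .
\end{equation}
This bound does not depend on $\nu$, which is why every $s>0$ can be reached.

\emph{Links.} For $1\le j<M$, consider the Gaussian $A^{-2d|\cdot-y|^2}$, where $y$ lies on the segment $[m_j,m_{j+1}]$ within $1/\log A$ of its midpoint. Its values under $q_{m_j}$ and $q_{m_{j+1}}$ are positive and comparable to $A^{-d/2}$. Their ratio runs from $e^{-4d+o(1)}$ to $e^{4d+o(1)}$. Its values under all other $q_m$ have total modulus $O(A^{-5d/2})$. So for some $y$ it is annihilated by $\lambda_x$. We call this Gaussian a link.

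Within a block, the matrix of $\sq$ on the links is $A^{-d/2}$ times the difference matrix of the path, up to boundedly invertible diagonal factors and an error $O(A^{-5d/2})$. The difference matrix has least singular value at least $1/M$. So the matrix of the links has least singular value at least $cA^{-3d/2}$. By dimension, its range is the hyperplane orthogonal to $(\theta_i)$.

Let $\mathsf E$ map coefficients to combinations of all links and of the $\gamma_{0,m}$ at the sites outside the blocks. In the matrix $\sq\mathsf E$, delete the values of links in other blocks and the values of $\gamma_{0,m}$ at other sites. This changes the matrix by $\varrho$. The result $\mathsf B$ is block triangular and maps bijectively onto $\ker\mathsf t$, with $\|\mathsf B^{-1}\|\le A^{2d}$. Put $W=U^\circ_{AL}+\operatorname{ran}\mathsf E$.

\emph{Estimates.} Let $w=u^\circ+\mathsf E\alpha$ and $\mathcal N=\|u^\circ\|_0+|\alpha|$. Then $w$ is $7$-regular of size $\mathcal N$, and $|\sq w-\mathsf B\alpha|\le\varrho\mathcal N$. By \eqref{eq:GN}, $|\alpha|\le A^{2d}T^b\|w\|_0+\varrho\mathcal N$. Hence $\mathcal N\le A^{2d}T^b\|w\|_0$. This gives stability, (1), and $\|\Pi w\|_0\le\varrho\|w\|_0$. For $f=\tilde u+w$ we have $\tilde u=\Pi f-\Pi w$. So \eqref{eq:Pi} and \eqref{eq:GN} give $\|\tilde u\|_0\le T^b\|f\|_0+\varrho(\|\tilde u\|_0+\|w\|_0)$, which proves (2).

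A combination of links has $H^R$ norm at most $C(\log A)^R|\alpha|$, and the other generators of $W$ lie in $U_{AL}$. Lemma~\ref{lem:U}(3) therefore proves (3) for $f\in\tilde U+W$. For $f\in U_{AL}$, put $\alpha=\mathsf B^{-1}\sq(f-\Pi f)$, so that $|\alpha|\le A^{2d}T^b\|f\|_0$. By Lemma~\ref{lem:U}(3), $f-\Pi f-\mathsf E\alpha=u+e$ with $u\in U_{AL}$ and $\|e\|_{\bar r}\le A^{2d}T^{b-k}\|f\|_0$. The choice of $\alpha$ gives $|\sq u|\le C\|e\|_d+\varrho\|f\|_0$. By Lemma~\ref{lem:U}(2), $u$ is within $A^{2d}T^{b-k}\|f\|_0$ of $U^\circ_{AL}\subset W$.
\end{proof}

\subsection{Assembling the levels}
The last step adapts the usual argument from direct and inverse estimates \cite{Dah96} to spaces that are only approximately nested.

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
For $L=A^j$, rescale the spaces $U_L$ and $W$ to $D$, and call them $\mathcal U_j$ and $\mathcal W_j$. Put $\mathcal W_{-1}=\mathcal U_0$. Choose $\nu\ge16$, and then $k$, so that $\Gamma A^{-s}\to0$ and $\Gamma\delta A^{\bar r}\to0$ as $T\to\infty$. Let $t\in\{s,r\}$, and let $\|\cdot\|$ be the norm of $L^2(D)$. We show that, for large $T$, the map $(w_j)\mapsto\sum_{j\ge-1}w_j$ is an isomorphism from the sequences $w_j\in\mathcal W_j$ with $\sum A^{2jt}\|w_j\|^2<\infty$ onto $H^t(D)$.

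Write $[e]_{j,l}=\|e\|+A^{-jl}\|e\|_{H^l}$. Extension to $\R^d$ and the Cauchy--Schwarz inequality in frequency give
\begin{equation}\label{eq:synth}
\Big\|\sum_je_j\Big\|_{H^t}^2\le C\sum_jA^{2jt}[e_j]_{j,\bar r}^2 .
\end{equation}
By Lemmas~\ref{lem:U}(1) and~\ref{lem:W}(1), the map is bounded. Cutting an extension of $f\in H^t(D)$ at the frequencies $A^j$ gives decompositions $f=\sum_{j\ge0}f_j$ and $f=f_j'+f_j''$ with
\[
\sum_jA^{2jt}[f_j]_{j,R}^2\le CA^{2t}\|f\|^2_{H^t},\qquad\sum_jA^{2jt}\psi_j^2\le C\|f\|_{H^t}^2,
\]
where $\psi_j=\|f_j''\|+A^{-jR}\|f_j'\|_{H^R}$.

\emph{Surjectivity.} Approximate $f_j$ by $u_j\in\mathcal U_j$ using Lemma~\ref{lem:U}(3). For $i=j-1,\dots,0$, use Lemma~\ref{lem:W} to write $u_{i+1}=u_i+w_i+e_{i+1}$, with $u_i\in\mathcal U_i$, $w_i\in\mathcal W_i$ and
\[
\|u_i\|+\|w_i\|\le2\Gamma\|u_{i+1}\|,\qquad[e_{i+1}]_{i+1,\bar r}\le C\delta\|u_{i+1}\|.
\]
Now sum over $j$. Since $2\Gamma A^{-t}\le1/2$, Young's inequality and \eqref{eq:synth} give a sequence, depending boundedly on $f$, whose sum differs from $f$ by at most $C\delta A^t\|f\|_{H^t}\le\frac12\|f\|_{H^t}$. Iteration gives surjectivity.

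\emph{Lower bound.} Let $f=\sum w_j$ be a finite sum, and put $a_j=\|w_j\|$. For $j\ge0$, Lemma~\ref{lem:W}(2) gives $a_j\le\Gamma\dist(w_j,\mathcal U_j)$. Write
\[
w_j=F-w_{j-1}+f_j''-\sum_{i>j}w_i,\qquad F=f_j'-\sum_{i\le j-2}w_i .
\]
Here $\dist(w_{j-1},\mathcal U_j)\le\delta a_{j-1}$ and $\dist(F,\mathcal U_j)\le C\delta[F]_{j,R}$. The first identity gives $\|F\|\le\|f_j''\|+\sum_{i\ge j-1}a_i$. For $i\le j-2$, since $\nu\ge16$ and $R\ge4\bar r$,
\[
A^{-jR}\|w_i\|_{H^R}\le C(T^8A^{i+1-j})^Ra_i\le CA^{-(j-i)\bar r}a_i .
\]
Therefore
\[
a_j\le2\Gamma\psi_j+2\Gamma\sum_{i>j}a_i+C\Gamma\delta A^{\bar r}\sum_{i\le j}A^{-(j-i)\bar r}a_i .
\]
This also holds for $j=-1$, with $\psi_{-1}=\|f\|$. In $\ell^2$ with weights $A^{jt}$, the last two terms define an operator of norm at most $C\Gamma A^{-s}+C\Gamma\delta A^{\bar r}\le1/2$. Hence $\sum A^{2jt}a_j^2\le C\Gamma^2\|f\|^2_{H^t}$.

Now fix $T$. Let $\omega_J$ consist of the generators of $\mathcal W_{-1},\dots,\mathcal W_{J-1}$, and put $h_J=T^{-4}A^{-J}$. The generators of $\mathcal W_j$ are stable, number $O(A^{jd})$, and have radii in $[T^{-4}A^{-j-1},A^{-j-1}]$. The isomorphism for $t=s$ thus bounds the spectrum of $G_s(\omega_J)$ from both sides, uniformly in $J$. Finally, expand $f\in H^r(D)$ by the isomorphism for $t=r$. The terms with $j\ge J$ sum to a function of $H^s$ norm $O(A^{-J(r-s)})\|f\|_{H^r}$, which is Assumption~\ref{ass:order}.
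\end{proof}

\end{document}
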